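# ONE LABEL AT A TIME: AN ELEMENTARY PROOF OF THE MINIMAX AUDIT THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Does a worst-case bound for unbiased audits need a prior on the labels? The main theorem of *Before Labels* states that independent sampling with Horvitz–Thompson weights is minimax among all nonadaptive, design-unbiased audits of binary classifier comparisons. Its proof, like the related proofs in survey sampling, makes the labels random and uses orthogonality in an enlarged probability space. We prove the full theorem by choosing the labels one at a time. The estimator splits into a half-sum and a half-difference over its last label. The half-sum is an unbiased estimator for a pool with one item fewer. The half-difference vanishes unless that item is sampled, so Cauchy–Schwarz bounds its variance from below. One of the two label values makes the total variance at least the sum of the two. Dependent designs, nonlinear estimators and randomized estimators need no additional step.

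## 1 INTRODUCTION

An audit compares several fixed binary classifiers with a reference by annotating a random part of an evaluation pool. *Before Labels* (Anonymous, n.d., Theorem 1) determines the smallest worst-case variance of an unbiased audit under an expected annotation budget. The upper bound is the variance of a sum of independent variables. The substance is the lower bound, which must hold for every subset design and every unbiased function of the sampled labels.

For one item the bound is immediate. A random variable with mean $b$ that vanishes outside an event of probability $\pi$ has variance at least $b^2(1/\pi-1)$. The difficulty is to add these costs over items. Inclusions may be negatively correlated, and a nonlinear estimator may make the effect of each label depend on all the others. Existing proofs remove these interactions by averaging the risk over independent random labels.

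Our argument never evaluates the interactions. Averaging the *estimator* over the two values of one label gives another instance of the same problem, with one item fewer. Once a bad labeling of the smaller instance is fixed, every interaction with the removed item is contained in a single covariance. The remaining label controls the sign of that term, and we make it nonnegative.

The contribution is this proof; the theorem is not new. The proof uses no prior, conditional expectation, orthonormal system or comparison estimator, and it invokes no result beyond Cauchy–Schwarz. We first review the earlier arguments, then prove the theorem and compare the proofs step by step.

## 2 RELATED WORK

**Lower bounds from priors.** The estimator is due to Horvitz & Thompson (1952), abbreviated HT below. Godambe & Joshi (1965) bound the average variance of any design-unbiased estimator when the outcomes are independent random variables. Aronow & Lopatto (2026, Theorem 1) prove the worst-case bound for outcomes in known intervals, extending a result of Gabler (1990) for linear estimators. Their bound is the closest precedent for the inequality needed here. Their proof and that of *Before Labels* both use uniform random signs and Bessel's inequality. Karwa & Airoldi (2026, Theorem 4.1.2) obtain a version for disjoint blocks of outcomes, also from priors.

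**One-item arguments and induction.** Karwa, Airoldi & Rubin (2026, Proposition 11) subtract the values of an estimator on two populations that differ in one entry. This is the one-item step used below. In their proposition it gives the largest of the item costs, whereas we need the sum. Ramakrishnan (1973) uses induction on population size to simplify a different theorem of Godambe and Joshi, the admissibility of HT.

**Signs and Boolean functions.** Splitting a function on the cube into its half-sum and half-difference is standard (O'Donnell, 2014, Chapter 2). So is choosing signs successively to control the length of a sum of fixed vectors (Alon & Spencer, 2016, Chapter 2). Neither device is ours. What we add is the observation that the half-sum preserves both defining properties of an unbiased audit. This lets the sign choice handle an arbitrary estimator and yields the sharp constant.

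## 3 METHOD: REMOVING ONE ITEM AND CHOOSING ITS LABEL

### 3.1 THE FINITE-POOL AUDIT

Fix predictions $f_0,\dots,f_M\in\{0,1\}^N$, where $f_0$ is the reference, and unknown labels $y\in\{0,1\}^N$. Put $a_{ji}=f_{ji}-f_{0i}$ and $s_i=1-2y_i$. The zero–one risk of candidate $j$ minus that of the reference is

$$\Delta_j(s)=\frac1N\sum_{i=1}^N a_{ji}s_i. \tag{1}$$

Write $a_i=(a_{1i},\dots,a_{Mi})^\top$ and $U=\{i:a_i\ne0\}$.

A nonadaptive design draws $R\in\{0,1\}^N$, together with any further randomization, from a law $P$ that does not depend on $s$. Its inclusion probabilities are $\pi_i=P(R_i=1)$. An estimator $T$ is a measurable function of this draw, of the signs $s_i$ with $R_i=1$, and of any fixed side information. Running it on each labeling gives random vectors $T(s)$ on one probability space. It is *design-unbiased* if $\mathbb E\,T(s)=\Delta(s)$ for every $s$. In this section the labels are never random.

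Let $\mathcal A_B$ be the set of pairs $(P,T)$ in which $\sum_i\pi_i\le B$ and $T$ is design-unbiased with finite second moments. When $\pi_i>0$ on $U$, define

$$\widehat\Delta=\frac1N\sum_{i\in U}\frac{R_i}{\pi_i}a_is_i,\qquad \Sigma(\pi)=\frac1{N^2}\sum_{i\in U}\Big(\frac1{\pi_i}-1\Big)a_ia_i^\top. \tag{2}$$

### 3.2 THE MINIMAX THEOREM BY INDUCTION

**Theorem 1** (*Before Labels*, Theorem 1)**.** *If the $R_i$ are independent, then $\operatorname{Cov}(\widehat\Delta)=\Sigma(\pi)$ at every labeling. For $0<B<|U|$,*

$$\inf_{(P,T)\in\mathcal A_B}\ \sup_{s\in\{-1,1\}^N}\ \max_{j\le M}\ \mathbb E\big[(T_j(s)-\Delta_j(s))^2\big]\;=\min_{\substack{0<\pi_i\le1\ (i\in U)\\ \sum_{i\in U}\pi_i\le B}}\ \max_{j\le M}\ \Sigma_{jj}(\pi). \tag{3}$$

*The value is attained by $\widehat\Delta$ under independent inclusion at a minimizing $\pi$. Neither independence of the inclusions nor linearity of the estimator is required of members of $\mathcal A_B$.*

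The following lemma is the entire lower bound.

**Lemma.** *Let $R_1,\dots,R_n$ be $\{0,1\}$-valued random variables with means $\pi_i$ and any joint law, and let $b_1,\dots,b_n$ be real numbers. Suppose that $F(s)$, $s\in\{-1,1\}^n$, are square-integrable real random variables on the same space, and that for all $s$ and $i$:*

*(i) $\mathbb E F(s)=b_1s_1+\dots+b_ns_n$;*

*(ii) flipping $s_i$ leaves $F(s)$ unchanged on the event $\{R_i=0\}$.*

*Then $\pi_i>0$ whenever $b_i\neq0$, and some $s$ satisfies*

$$\operatorname{Var}F(s)\ \ge\sum_{i:\,b_i\ne0}b_i^2\Big(\frac1{\pi_i}-1\Big). \tag{4}$$

*Proof.* We use induction on $n$. For $n=0$ the sum is empty. For $n\ge1$ and $t\in\{-1,1\}^{n-1}$, set

$$X(t)=\frac{F(t,1)+F(t,-1)}2,\qquad Y(t)=\frac{F(t,1)-F(t,-1)}2 .$$

The family $X$ satisfies (i) and (ii) for the first $n-1$ items, because the terms $\pm b_n$ cancel and each of its two summands satisfies (ii). Fix the $t$ that the induction hypothesis supplies for this family, and write $X=X(t)$ and $Y=Y(t)$.

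By (i), $\mathbb EY=b_n$. By (ii), $Y=R_nY$. Cauchy–Schwarz gives

$$b_n^2=\big(\mathbb E[R_nY]\big)^2\le\pi_n\,\mathbb E[Y^2]. \tag{5}$$

So if $b_n\ne0$, then $\pi_n>0$ and $\operatorname{Var}Y\ge b_n^2(1/\pi_n-1)$.

Choose $s_n\in\{-1,1\}$ with $s_n\operatorname{Cov}(X,Y)\ge0$. Then

$$\operatorname{Var}F(t,s_n)=\operatorname{Var}(X+s_nY)\ \ge\ \operatorname{Var}X+\operatorname{Var}Y, \tag{6}$$

and the bounds on these two variances add up to (4). ∎

*Proof of Theorem 1.* Take $(P,T)\in\mathcal A_B$. For each $j$, apply the lemma with $F=T_j$ and $b_i=a_{ji}/N$. Condition (i) is unbiasedness, and (ii) holds because $T$ does not see unsampled labels. Hence $\pi_i>0$ throughout $U$, and $\pi$ is feasible on the right of (3). Moreover, each $j$ has a labeling at which

$$\mathbb E\big[(T_j(s)-\Delta_j(s))^2\big]=\operatorname{Var}T_j(s)\ge\Sigma_{jj}(\pi).$$

This proves "$\ge$" in (3).

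Under independent inclusion, $\widehat\Delta$ is unbiased and the covariances of its summands add to $\Sigma(\pi)$, since $s_i^2=1$. Using a minimizing $\pi$ and sampling nothing outside $U$ proves "$\le$" and attainment. Appendices A.1 and A.2 record the routine covariance calculation and the existence of the minimizer. ∎

A nonlinear estimator causes no trouble because (5) holds for *every* $t$, including the one the induction selects. Dependence between inclusions causes no trouble because (6) holds whatever the value of the covariance.

### 3.3 THE ERROR LAW: COMPARING LARGEST VALUES

The second theorem of *Before Labels* is logically separate from the first. Its necessity part can also be shortened.

**Theorem 2** (*Before Labels*, Theorem 2)**.** *Under independent inclusion, $\widehat\Delta-\Delta$ has the same law at all labelings exactly when $\pi_i\in\{1/2,1\}$ for all $i\in U$. That law is then the law of $N^{-1}\sum_{i:\pi_i=1/2}\xi_ia_i$, with independent uniform signs $\xi_i$.*

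The original proof computes third moments. It is enough to look at the largest possible error. If $\pi_i<1$ and $a_{ji}\ne0$, item $i$ contributes either $(1/\pi_i-1)/N$ or $1/N$ to the largest error in coordinate $j$, depending on its label. These agree only when $\pi_i=1/2$. Appendix A.3 gives the details.

## 4 COMPARISON WITH EARLIER PROOFS

**The projection proof.** Table 1 compares the lemma with the argument shared by *Before Labels* (Appendix A.2) and Aronow & Lopatto (2026, Section 5). In the middle column, $S$ is a vector of independent uniform signs.

Table 1: How each proof of the lower bound handles each task.

| Task | Projection proof | Induction |
|---|---|---|
| Set up the probability space | Design together with a product prior | Design alone |
| Exclude $\pi_i=0$ | Separate argument, or an assumption | Follows from (5) |
| Use unbiasedness | $\mathbb E[T_jS_i]=b_i$, by conditioning on $S$ | $\mathbb EY=b_n$, by subtraction |
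| Use the missing labels | $\mathbb E[T_jS_i(1-R_i)]=0$, by independence under the prior | $Y=R_nY$, pointwise |
| Add the item costs | Show that the $R_iS_i/\sqrt{\pi_i}$ are orthonormal, then apply Bessel | Apply Cauchy–Schwarz to one item, then choose its sign |
| Pass from second moment to risk | Compute $\mathbb E[T_j\Delta_j(S)]$ and $\mathbb E[\Delta_j(S)^2]$ | Subtract $b_n^2$ |
| Return to fixed labels | Bound the maximum by the average | The labeling is already built |

**The Godambe–Joshi proof.** In its customary textbook form, this argument writes an estimator as HT plus an unbiased estimator of zero. It shows that the cross term vanishes under the joint law of design and labels, and then evaluates the average risk of HT under the given design. It does not name Bessel's inequality, but it still needs the prior, an exchange of expectations, and the independence of unseen labels from seen ones. It also needs the optimal estimator in advance. The induction needs none of these, and the weights $1/\pi_i$ come out of (5).

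**The shorter proof keeps the generality.** Suppose the outcomes lie in intervals $[m_i-r_i,m_i+r_i]$. Restrict an unbiased estimator of their total to the points $(m_i+r_is_i)_i$ and subtract $\sum_im_i$. The lemma with $b_i=r_i$ then gives Theorem 1 of Aronow & Lopatto (2026). The average-risk bound that the projection proof obtains along the way also follows from the same induction (Appendix A.4).

## 5 DISCUSSION

The proof explains why negative dependence in a design cannot improve the worst case. A design may arrange for the contribution of one item to offset the error from earlier items at a particular labeling. Flipping that item's label turns the offset into a reinforcement of the same size.

The proof is also constructive. For HT under an arbitrary design with positive marginals and pairwise inclusion probabilities $\pi_{ik}$, it chooses $s_k$, for $k=1,2,\dots$, to have the sign of

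$$b_k\sum_{i<k}b_is_i\Big(\frac{\pi_{ik}}{\pi_i\pi_k}-1\Big),$$

with ties broken arbitrarily. A labeling that satisfies (4) is thus found in $O(N^2)$ arithmetic operations.

## 6 LIMITATIONS

The earlier proofs are already short, and the simplification claimed here is the removal of the steps identified in Section 4. That comparison covers the works cited; our description of Ramakrishnan (1973) rests on its abstract. The constructed labeling meets the bound but need not be the worst one. For a general estimator, computing the repeated half-sums may take exponential time. As in the original theorem, biased estimators, label-adaptive designs and attainment under a hard cap on annotations are not covered.

## 7 CONCLUSION

Averaging an unbiased estimator over one label gives an unbiased estimator for a smaller pool. Restoring the item with the less favorable of its two labels raises the variance by at least the one-item cost. Repeating this step proves the minimax audit theorem at full strength.

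## AI USE DISCLOSURE

An AI assistant developed and wrote this paper. No claim relies on computation. The proofs have not been independently reviewed.

## REFERENCES

Noga Alon and Joel H. Spencer. *The Probabilistic Method*. Wiley, fourth edition, 2016.

Anonymous. Before Labels: Minimax Audits and Exact Inference for Binary Classifier Comparisons. Research manuscript, n.d.

P. M. Aronow and Patrick Lopatto. Minimax unbiased estimation for finite populations with bounded outcomes, 2026. arXiv:2605.20572; preprint.

Siegfried Gabler. *Minimax Solutions in Sampling from Finite Populations*. Lecture Notes in Statistics 64. Springer, 1990.

V. P. Godambe and V. M. Joshi. Admissibility and Bayes Estimation in Sampling Finite Populations. I. *The Annals of Mathematical Statistics*, 36(6):1707–1722, 1965.

D. G. Horvitz and D. J. Thompson. A Generalization of Sampling Without Replacement from a Finite Universe. *Journal of the American Statistical Association*, 47(260):663–685, 1952.

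Vishesh Karwa and Edoardo M. Airoldi. Minimax designs and estimators for causal inference under network interference, 2026. arXiv:2611.08560; preprint.

Vishesh Karwa, Edoardo M. Airoldi, and Donald B. Rubin. Average versus expected causal effects under interference: Modeling assumptions and estimation bottlenecks, 2026. arXiv:2611.12690; preprint.

Ryan O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

M. K. Ramakrishnan. An Alternative Proof of the Admissibility of the Horvitz-Thompson Estimator. *The Annals of Statistics*, 1(3):577–579, 1973.

## A REMAINING DETAILS

Sections A.1 and A.2, and the sufficiency part of A.3, are routine and agree in substance with *Before Labels*.

### A.1 THE TARGET AND THE COVARIANCE

For $f,y\in\{0,1\}$ we have $\mathbf 1\{f\ne y\}=y+f(1-2y)$. The loss difference on item $i$ is therefore $a_{ji}s_i$, which gives (1).

The variable $R_i/\pi_i$ has mean $1$ and variance $1/\pi_i-1$. Hence the $i$th summand of $\widehat\Delta$ has mean $a_is_i/N$ and covariance matrix $N^{-2}(1/\pi_i-1)a_ia_i^\top$. The means add to $\Delta(s)$. Under independence the covariances add to $\Sigma(\pi)$.

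### A.2 EXISTENCE OF A MINIMIZING DESIGN

The function $\Phi(\pi)=\max_j\Sigma_{jj}(\pi)$ is continuous on the feasible set in (3). Let $c$ be its value at the feasible point $\pi_i\equiv B/|U|$. Each $i\in U$ has $a_{ji}^2=1$ for some $j$, so $\Phi(\pi)\ge N^{-2}(1/\pi_i-1)$. Thus $\Phi(\pi)\le c$ forces $\pi_i\ge1/(1+N^2c)$ for all $i\in U$. The feasible points satisfying these lower bounds form a nonempty compact set, and a minimizer of $\Phi$ on that set is a global minimizer.

### A.3 PROOF OF THEOREM 2

We have

$$N(\widehat\Delta-\Delta)=\sum_{i\in U}a_i\,s_i\Big(\frac{R_i}{\pi_i}-1\Big),$$

a sum of independent terms that each take finitely many values. If $\pi_i=1$, the $i$th term is zero. If $\pi_i=1/2$, then $s_i(2R_i-1)$ is a uniform sign for either value of $s_i$. This proves sufficiency and identifies the law.

Conversely, suppose the law does not depend on $s$. Take $i\in U$ with $\pi_i<1$, and take $j$ with $a_{ji}\ne0$. By independence, the largest value that coordinate $j$ of the sum takes with positive probability is the sum of the corresponding largest values of its terms. For term $i$ this value is $1/\pi_i-1$ when $a_{ji}s_i=1$, and $1$ when $a_{ji}s_i=-1$. Flipping $s_i$ changes no other term. Therefore $1/\pi_i-1=1$, that is, $\pi_i=1/2$. ∎

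### A.4 THE AVERAGED BOUND

This remark is not needed for either theorem. In the proof of the lemma, for every $t$,

$$\tfrac12\operatorname{Var}F(t,1)+\tfrac12\operatorname{Var}F(t,-1)=\operatorname{Var}X(t)+\operatorname{Var}Y(t),$$

and (5) applies to $Y(t)$. Averaging over $t$ and using the same induction shows that the right side of (4) is also a lower bound for $2^{-n}\sum_s\operatorname{Var}F(s)$. This recovers inequality (12) of *Before Labels*.
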